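\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[numbers]{natbib}
\usepackage{fullpage}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem*{claim}{Claim}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{assumption}{Assumption}
\newtheorem{counterexample}{Counterexample}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mcoll}{\mathfrak{M}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\GIC}{\mathrm{GIC}}

\title{Generalized Information Criteria under Structured Sparsity:\\
A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Mendes and Pinto (2023) asserts that the true model
subspace uniquely minimizes a Generalized Information Criterion (GIC), given
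restricted strong convexity, a gradient bound and a beta-min condition. We show
that this statement is false, both for variable selection and for low rank
regression, so it cannot be proved at full strength. We prove a corrected
version in under a page, from one quadratic inequality in one variable. It keeps
the original assumptions and constants and specifies which competing models are
ruled out. For collections that have the orthogonal splitting used in the
original argument, including all group sparse models, the resulting condition
is necessary as well as sufficient.
\end{abstract}

\section{Introduction}

\subsection{Overview}
An information criterion compares models by adding a price for complexity to
the fitted loss. When sparsity is structured, complexity may mean the number of
variables, the number of groups, or the rank. \citet{MP} cover these cases at
once by charging each model subspace its squared compatibility constant. Their
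main result, Theorem~1 of \cite{MP}, is a deterministic statement: under four
assumptions and two rate conditions, the true model has a strictly smaller
criterion than any other candidate.

Our aim is a simpler proof of that result, and the aim can be met only in part,
because the statement is false. A candidate can beat the true model by being
slightly tilted away from it, or by being slightly larger. We give an example
of each failure and a short proof of a corrected theorem.

\subsection{Literature review}
Selection consistency of information criteria in high dimensions is studied by
\citet{CC} and \citet{KKC} for regression, and by \citet{KJ} for a broad class
of losses. \citet{ZLY} treat variable and group selection under strongly
correlated designs. Handling underfitted and overfitted models separately, as we
do, is customary in this literature.

Decomposability, restricted strong convexity and the compatibility constant are
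taken from \citet{NRWY}; see also \cite[Chapter~9]{W}. Extending a local lower
bound along rays by convexity is a standard device, used in both \cite{NRWY}
and \cite{MP}.

Apart from \cite{MP}, the closest work is that of \citet{ZZ} on
$\ell_0$-penalized least squares. They bound the selected model size by a
multiple of the true size, and obtain exact selection through a comparison with
the oracle estimator. Theorem~\ref{thm:main}(b) below is an analogue of the
first result, and Theorem~\ref{thm:oracle} borrows the idea of the second. For
matrices, \citet{BSW} show that a rank penalty can select the rank, which is
the target we adopt in Section~\ref{sec:rank}. We know of no other proof, and
no earlier correction, of the theorem in \cite{MP}.

\subsection{Contribution}
Under the unchanged hypotheses of \cite{MP}, Theorem~\ref{thm:main} shows that
the true model beats every candidate that omits an orthogonal component of it,
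and every larger candidate that satisfies an explicit gap condition.
Theorem~\ref{thm:sharp} shows that the gap condition cannot be weakened, for
any norm. With group sparsity, for example, the original statement is true for
up to $33$ active groups and can fail for $34$. Theorem~\ref{thm:oracle}
removes this limit at the cost of an extra assumption on the loss.

The argument in \cite{MP} first localizes the estimator by contradiction, then
splits the error over four subspaces and bounds three expressions separately.
Our proof bounds the loss on the single ray from the true parameter through the
competing fit, and then completes a square. It does not use decomposability or
any outside lemma. We do not treat the results of \cite{MP} on regularization
paths.

\subsection{Notation}
The space $\Omega$ is Euclidean, with inner product $\langle\cdot,\cdot\rangle$
and norm $\|\cdot\|$. We write $u_\M$ for the orthogonal projection of $u$ onto
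a subspace $\M$, and $\oplus$ for an orthogonal sum. A second norm $\Phi$ has
dual $\Phi^*$, so that $|\langle u,v\rangle|\le\Phi^*(u)\Phi(v)$. A prime
denotes transposition.

\section{Problem Formulation}
Let $\Loss:\Omega\to\R$ be a convex loss computed from $n$ observations, and
let $\theta^*$ be the unique minimizer of its expectation. The parameter
$\theta^*$ lies in a subspace $\M_*$, which we wish to identify within a
collection $\Mcoll$ of subspaces.

\begin{definition}[Decomposability]
For subspaces $\M\subseteq\bar\M$, the norm $\Phi$ is decomposable over
$(\M,\bar\M^\perp)$ if $\Phi(u+v)=\Phi(u)+\Phi(v)$ whenever $u\in\M$ and
$v\in\bar\M^\perp$.
\end{definition}

\begin{definition}[Subspace Compatibility Constant]
$\Psi(\M)$ is the least $c\ge0$ such that $\Phi(u)\le c\|u\|$ for all $u\in\M$.
\end{definition}

\subsection{Generalized Information Criteria}
Fix $a_n,\psi_n>0$. A \emph{candidate} is a subspace $\M\in\Mcoll$ with
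$\Psi(\M)\le\psi_n$. As in \cite{MP}, we suppose that $\Loss$ has a minimizer
$\hat\theta(\M)$ on each candidate, and we set
\[
  \GIC(\M)=\Loss(\hat\theta(\M))+a_n\Psi^2(\M).
\]
The selected model $\widehat\M$ is a candidate with the smallest GIC.

\begin{definition}[Restricted Strong Convexity]
The loss satisfies RSC at $\theta$, with radius $\eta_n\in(0,\infty)$,
curvature $\kappa$ and tolerance $\tau_n^2$, if for a subgradient
$\nabla\Loss(\theta)$,
\[
  \Loss(\theta+\Delta)-\Loss(\theta)-\langle\nabla\Loss(\theta),\Delta\rangle
  \ge\kappa\|\Delta\|^2-\tau_n^2\Phi^2(\Delta)
  \qquad\text{whenever }\|\Delta\|\le\eta_n.
\]
\end{definition}

\section{Main Results}

\subsection{Assumptions}
The following are the assumptions of \cite{MP}.

\begin{assumption}[A1]
$\M_*$ is a candidate, and for each $\M\in\Mcoll$ the norm $\Phi$ is
decomposable over a pair $(\M,\bar\M^\perp)$.
\end{assumption}

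\begin{assumption}[A2]
$\Loss$ is convex and satisfies RSC at $\theta^*$ with $0<\kappa\le2/5$.
\end{assumption}

\begin{assumption}[A3]
$\Phi^*(\nabla\Loss(\theta^*))\le\frac\kappa2\sqrt{a_n}$.
\end{assumption}

\begin{assumption}[A4]
$\inf\{\|\theta^*_F\|:F\in\Mcoll,\ \{0\}\ne F\subseteq\M_*\}
>\frac2\kappa\sqrt{a_n}\,\Psi(\M_*)$.\footnote{The restriction $F\ne\{0\}$ is
implicit in \cite{MP}; see Section~4.1 there. Without it, (A4) could never hold
for a collection containing $\{0\}$. Our counterexamples also satisfy the
unrestricted form of (A4) once $\{0\}$ is deleted from $\Mcoll$.}
\end{assumption}

They are accompanied by the rate conditions
\begin{equation}\label{eq:rates}
  8\tau_n^2\psi_n^2\le\kappa,\qquad \kappa\eta_n>4\sqrt{a_n}\,\psi_n.
\end{equation}

\subsection{Model Selection with GIC}
The statement in question is the following.

\begin{claim}[{\cite[Theorem~1]{MP}}]
If (A1)--(A4) and \eqref{eq:rates} hold, then $\GIC(\M_*)<\GIC(\M)$ for every
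candidate $\M\ne\M_*$.
\end{claim}

Counterexamples~\ref{ce:lasso} and~\ref{ce:rank} in Section~\ref{sec:examples}
refute the Claim. They correspond to two steps of the argument in
\cite[Section~5.1]{MP}. That argument applies (A4) to the component of the
error in $\M_*\cap\M^\perp$, but this component is zero when $\M\supseteq\M_*$.
It also splits $\M+\M_*$ in a way that is valid only when the projections onto
$\M$ and $\M_*$ commute. We give a name to the geometry that it presupposes.

\begin{definition}[Alignment]
A candidate $\M$ is \emph{aligned} if $\M_*=(\M_*\cap\M)\oplus F$, where
$F=\M_*\cap\M^\perp$ is either $\{0\}$ or a member of $\Mcoll$.
\end{definition}

Every candidate containing $\M_*$ is aligned. In variable selection and group
selection, all candidates are aligned.

\begin{theorem}[Minimization of GIC]\label{thm:main}
Let (A1)--(A4) and \eqref{eq:rates} hold, and let $\M$ be a candidate. Then
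$\GIC(\M_*)<\GIC(\M)$ in each of the following cases:
\begin{enumerate}
\item[(a)] $\M$ is aligned and does not contain $\M_*$;
\item[(b)] $\M\supsetneq\M_*$ and
\begin{equation}\label{eq:gap}
  \Psi^2(\M)-\Psi^2(\M_*)>
  \frac{\kappa^2\,\Psi^2(\M)}{16\,(\kappa-\tau_n^2\Psi^2(\M))}.
\end{equation}
\end{enumerate}
\end{theorem}

By \eqref{eq:rates}, $\kappa-\tau_n^2\Psi^2(\M)\ge7\kappa/8$. The gap condition
\eqref{eq:gap} therefore holds whenever
\begin{equation}\label{eq:gap14}
  \Psi^2(\M)-\Psi^2(\M_*)>\frac{\kappa}{14}\,\Psi^2(\M).
\end{equation}

\begin{theorem}[Model Selection Consistency]\label{thm:consistency}
Suppose that (A1)--(A4) and \eqref{eq:rates} hold with probability tending to
one. Suppose also that, for large $n$, all candidates are aligned and those
strictly containing $\M_*$ satisfy \eqref{eq:gap}. Then
$\Pr(\widehat\M=\M_*)\to1$.
\end{theorem}
\begin{proof}
Every candidate other than $\M_*$ falls under (a) or (b) of
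Theorem~\ref{thm:main}.
\end{proof}

\subsection{Candidates that contain the true model}
Condition \eqref{eq:gap} is exactly what the assumptions require.

\begin{theorem}[Necessity of the gap]\label{thm:sharp}
Fix $\Phi$, $\Mcoll$, $\theta^*\in\M_*$ and constants satisfying (A1), (A4),
\eqref{eq:rates} and $0<\kappa\le2/5$. Let $\M\supsetneq\M_*$ be a candidate
that violates \eqref{eq:gap}. Then there is a random loss, with expectation
uniquely minimized at $\theta^*$, every realization of which satisfies (A2),
(A3) and $\GIC(\M)\le\GIC(\M_*)$.
\end{theorem}

Thus, when all candidates are aligned, the conclusion of the Claim holds for
every admissible loss \emph{if and only if} every candidate strictly containing
$\M_*$ satisfies \eqref{eq:gap}. To manage with a smaller gap one must know
more about the loss. It is enough to control it at the oracle estimator too.

\begin{theorem}[Control at the oracle estimator]\label{thm:oracle}
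Let (A1) and \eqref{eq:rates} hold. Suppose that (A2) and (A3) hold with
$\hat\theta(\M_*)$ in place of $\theta^*$, for a subgradient orthogonal to
$\M_*$. Then $\GIC(\M_*)<\GIC(\M)$ for every candidate $\M\supsetneq\M_*$ with
\begin{equation}\label{eq:gaporacle}
  \Psi^2(\M)-\Psi^2(\M_*)>\frac{\kappa}{14}\,\Psi^2(\M\cap\M_*^\perp).
\end{equation}
\end{theorem}

The orthogonality is automatic when $\Loss$ is differentiable.

\section{Examples}\label{sec:examples}
We revisit the two sparsity patterns considered in \cite{MP}. Decomposability
of both norms is standard \cite{NRWY}.

\subsection{Group sparsity}
Partition the coordinates of $\R^p$ into $G$ groups of size at most $m$. Let
$\Phi(u)=\sum_g\|u_g\|$, so that $\Phi^*(u)=\max_g\|u_g\|$. The collection
$\Mcoll$ consists of the subspaces $\M(S)$ of vectors supported on a set $S$ of
groups, and $\Psi^2(\M(S))=|S|$. Write $\M_*=\M(S_*)$, $s=|S_*|$ and
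$\widehat\M=\M(\widehat S)$.

\begin{corollary}\label{cor:group}
Under (A1)--(A4) and \eqref{eq:rates}, $S_*\subseteq\widehat S$ and
$|\widehat S|\le35s/34$. Moreover, $\widehat S=S_*$ if $\kappa(s+1)<14$, and in
particular if $s\le33$. If the hypotheses of Theorem~\ref{thm:oracle} also
hold, then $\widehat S=S_*$ for every $s$.
\end{corollary}
\begin{proof}
Each candidate $\M(S)$ is aligned, with $F=\M(S_*\setminus S)$, so
Theorem~\ref{thm:main}(a) gives $S_*\subseteq\widehat S$. Suppose that
$k=|\widehat S|-s\ge1$. Then \eqref{eq:gap14} must fail, so
$k\le\kappa(s+k)/14\le(s+k)/35$. This gives $k\le s/34$ and
$14\le\kappa(s+k)/k\le\kappa(s+1)$. Finally, \eqref{eq:gaporacle} reads
$k>\kappa k/14$, which holds for every $k\ge1$.
\end{proof}

The constant $14$ is sharp. If $\psi_n^2=s+1\le G$ and
$8\tau_n^2\psi_n^2=\kappa$, then \eqref{eq:gap} for one added group is precisely
$\kappa(s+1)<14$. By Theorem~\ref{thm:sharp}, the Claim can therefore fail for
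$\kappa=2/5$ and $s=34$. The loss in that theorem is not smooth, but the Claim
also fails for least squares with a well-conditioned design.

\begin{counterexample}[One extra variable]\label{ce:lasso}
Take $p=401$, singleton groups, $S_*=\{1,\dots,400\}$ and
$\theta^*=(1,\dots,1,0)'$. The vectors $e=\theta^*/20$ and $f=(0,\dots,0,1)'$
are orthonormal. Let $\Sigma=I+(e-f)(e-f)'$, whose eigenvalues are $1$ and $3$,
and let $X$ be an $n\times p$ matrix with $X'X/n=\Sigma$. With $a_n=1/n$ and a
uniform random sign $\varepsilon$, put
\[
  y=X\theta^*+4\varepsilon\sqrt{a_n}\,X\Sigma^{-1}e,\qquad
  \Loss(\theta)=\frac1{2n}\|y-X\theta\|^2.
\]
Then
\[
  \Loss(\theta^*+\Delta)-\Loss(\theta^*)
  =\tfrac12\Delta'\Sigma\Delta-4\varepsilon\sqrt{a_n}\,\langle e,\Delta\rangle,
\]
and the expected loss is uniquely minimized at $\theta^*$. Assumption (A2)
holds with $\kappa=2/5$, $\tau_n=0$ and $\eta_n=1$. Assumption (A3) holds
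because $\|\nabla\Loss(\theta^*)\|_\infty=\sqrt{a_n}/5$. With $\psi_n^2=401$,
conditions (A1), (A4) and \eqref{eq:rates} hold for all $n>40100$.

A component of $\Delta$ orthogonal to $e$ and $f$ only increases the loss. For
$\Delta=\alpha e+\beta f$, the last display equals
$\alpha^2-\alpha\beta+\beta^2-4\varepsilon\sqrt{a_n}\,\alpha$. Its minimum is
$-4a_n$ subject to $\beta=0$, and $-16a_n/3$ without that constraint. Hence,
for both signs,
\[
  \GIC(\R^{401})-\GIC(\M_*)=-\tfrac43a_n+a_n<0.
\]
\end{counterexample}

The noise in this example is dependent across observations, which the
assumptions permit. With independent Gaussian noise, the order of penalty
proposed in \cite{MP} does work for every $s$. Let $y=X\theta^*+\xi$ with
$\xi\sim N(0,\sigma^2I)$, where $X$ is fixed and each block $X_g$ has operator
norm at most $\sqrt n$. For least squares, RSC at one point is RSC at every
point. The gradients at $\theta^*$ and $\hat\theta(\M_*)$ are $-X'\xi/n$ and
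$-X'(I-H)\xi/n$, where $H$ projects onto $X\M_*$. Each of their $2G$ blocks has
the form $B\xi$, where $B$ has at most $m$ rows and operator norm at most
$n^{-1/2}$. In particular, $\mathbb E\|B\xi\|\le\sigma\sqrt{m/n}$. An
$L$-Lipschitz function of a standard Gaussian vector exceeds its mean by
$L\sqrt{2u}$ with probability at most $\exp(-u)$ \cite[Theorem~2.26]{W}. By the
union bound, (A3) holds at both points with probability at least $1-\delta$ if
\[
  a_n\ge\frac{4\sigma^2}{\kappa^2n}
  \Bigl(\sqrt m+\sqrt{2\log(2G/\delta)}\Bigr)^2.
\]
Given (A1), (A2), (A4) and \eqref{eq:rates}, Corollary~\ref{cor:group} then
yields $\Pr(\widehat S=S_*)\ge1-\delta$.

\subsection{Low rank matrix regression}\label{sec:rank}
Let $\Omega=\R^{p_1\times p_2}$ with the Frobenius norm. Let $\Phi$ be the
nuclear norm, whose dual is the operator norm. A model of rank $k$ consists of
all matrices whose column and row spaces lie in two given $k$-dimensional
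subspaces, and it has $\Psi^2=k$. Let $\Mcoll$ consist of all such models.
Candidates need not be aligned here, and the Claim fails already in rank one.

\begin{counterexample}[A tilted model]\label{ce:rank}
Let $E_{jk}$ be the standard basis of $\R^{2\times2}$, and take
$\Theta^*=E_{11}$ and $\M_*=\R E_{11}$. For $n$ divisible by $4$, observe
$y_i=\langle X_i,\Theta^*\rangle+\xi_i$, where the $\xi_i$ are independent
$N(0,1)$ and $X_i$ cycles through the four matrices $2E_{jk}$. Up to a term
free of $\Theta$, the loss $\frac1{2n}\sum_i(y_i-\langle X_i,\Theta\rangle)^2$
equals
\[
  \tfrac12\|\Theta-Y\|^2,\qquad Y=\Theta^*+n^{-1/2}W,
\]
where $W$ has independent $N(0,1)$ entries. Take $\kappa=2/5$, $\tau_n=0$,
$\eta_n=\psi_n=1$ and $a_n=n^{-1/2}$. Then (A1), (A2), (A4) and
\eqref{eq:rates} hold for $n>10^4$. Assumption (A3) says that
$\Phi^*(W)\le n^{1/4}/5$, which has probability tending to one.

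The line $\M=\R\,(Y_{11}E_{11}+Y_{12}E_{12})$ is a model of rank one, so it
pays the same penalty as $\M_*$. Almost surely,
\[
  \GIC(\M)-\GIC(\M_*)=-\tfrac12Y_{12}^2<0.
\]
\end{counterexample}

No choice of $a_n$ changes this difference. Both counterexamples persist as
$n\to\infty$, so they also refute the consistency statement
\cite[Theorem~2]{MP}.

The criterion can still recover the rank. Let $\Theta^*$ have rank $r\ge1$ and
smallest nonzero singular value $\sigma_r$, and let $\M_*$ be the model given
by its column and row spaces. As in \cite[Section~4.2]{MP}, we state the signal
condition in terms of $\sigma_r$.

\begin{corollary}\label{cor:rank}
Let (A1)--(A3) and \eqref{eq:rates} hold, and let
$\sigma_r>\frac2\kappa\sqrt{a_nr}$. If $\kappa(2r+1)<12$, and in particular if
$r\le14$, then $\GIC(\M_*)<\GIC(\M)$ for every candidate $\M$ of rank other
than $r$.
\end{corollary}

\section{Proofs}
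We drop the subscript $n$. For the candidate $\M$ under consideration, we write
$\Psi=\Psi(\M)$, $\Psi_*=\Psi(\M_*)$ and $D=\GIC(\M)-\GIC(\M_*)$.

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
Let $\Delta=\hat\theta(\M)-\theta^*$ and $t=\min\{\|\Delta\|,\eta\}$. Suppose
that $\Phi(\Delta)\le w\|\Delta\|$ for some $w\in[0,2\psi]$. Then
$\tau^2w^2\le\kappa/2$ by \eqref{eq:rates}, and
\[
  \Loss(\theta^*+\Delta)-\Loss(\theta^*)\ \ge\
  q(t):=(\kappa-\tau^2w^2)\,t^2-\tfrac\kappa2\sqrt a\,w\,t .
\]
For $\|\Delta\|\le\eta$, this is (A2) combined with (A3). For
$\|\Delta\|>\eta$, apply that case to $\eta\Delta/\|\Delta\|$. By convexity the
left side is at least $(\|\Delta\|/\eta)\,q(\eta)$, which exceeds $q(\eta)$
because $q(\eta)\ge\frac\kappa2\eta(\eta-2\sqrt a\,\psi)>0$ by
\eqref{eq:rates}. Since $\Loss(\hat\theta(\M_*))\le\Loss(\theta^*)$, we obtain
\begin{equation}\label{eq:key}
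  D\ge q(t)+a(\Psi^2-\Psi_*^2).
\end{equation}

\emph{Case (a).} The subspace $F=\M_*\cap\M^\perp$ is a nonzero member of
$\Mcoll$, and $\theta^*-\theta^*_F\in\M$. Hence $\Delta$ is the sum of two
orthogonal vectors, $\Delta+\theta^*_F\in\M$ and $-\theta_F^*\in\M_*$. Each has
norm at most $\|\Delta\|$, so the triangle inequality and (A4) give
\begin{equation}\label{eq:two}
  \Phi(\Delta)\le(\Psi+\Psi_*)\|\Delta\|,\qquad
  \|\Delta\|>\tfrac2\kappa\sqrt a\,\Psi_*.
\end{equation}
Take $w=\Psi+\Psi_*$, and put $x=\sqrt a\,\Psi$, $y=\sqrt a\,\Psi_*$ and
$h=\kappa t/2$. Then $h>y\ge0$ by \eqref{eq:two} and \eqref{eq:rates}. Also
$(\kappa-\tau^2w^2)t^2\ge\frac\kappa2t^2=\frac2\kappa h^2\ge5h^2$. Thus
\eqref{eq:key} yields
\[
  D\ge5h^2+(x^2-hx)-(y^2+hy)\ge\bigl(5-\tfrac14-2\bigr)h^2>0.
\]

\emph{Case (b).} Minimizing the quadratic $q$ in \eqref{eq:key} gives
\begin{equation}\label{eq:min}
  D\ge a\Bigl(\Psi^2-\Psi_*^2-\frac{\kappa^2w^2}{16(\kappa-\tau^2w^2)}\Bigr).
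\end{equation}
Here $\Delta\in\M$, so we may take $w=\Psi$, and \eqref{eq:gap} says that the
right side is positive.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}
\begin{proof}
Choose $e\in\M$ with $\|e\|=1$ and $\Phi(e)=\Psi$. By duality there is $z$ with
$\Phi^*(z)=1$ and $\langle z,e\rangle=\Psi$. Let $P$ be the orthogonal
projection onto $e^\perp$, and put $\mu=\kappa-\tau^2\Psi^2>0$ and
$\nu=\kappa\sqrt a/2$. For a uniform random sign $\varepsilon$ and a constant
$K>0$, define
\[
  \Loss(\theta^*+\Delta)
  =\mu\|\Delta\|^2+K\|P\Delta\|-\varepsilon\nu\langle z,\Delta\rangle.
\]
This loss is strongly convex, and its expectation is uniquely minimized at
$\theta^*$. The vector $-\varepsilon\nu z$ is a subgradient at $\theta^*$ and
satisfies (A3). With this subgradient, RSC amounts to
\[
  K\|P\Delta\|\ge\tau^2\bigl(\Psi^2\|\Delta\|^2-\Phi^2(\Delta)\bigr)
  \qquad\text{for }\|\Delta\|\le\eta.
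\]
The right side is a Lipschitz function on this ball. It vanishes at the point
$\Delta-P\Delta$, which is a multiple of $e$ and lies in the ball. So (A2)
holds once $K$ is at least the Lipschitz constant.

If $\Psi=\Psi_*$, then $D\le0$ because $\M\supseteq\M_*$. Otherwise
$\Psi>\Psi_*$, so $e\notin\M_*$ and $P$ is injective on $\M_*$. Enlarge $K$ so
that $K\|P\Delta\|\ge\nu|\langle z,\Delta\rangle|$ for all $\Delta\in\M_*$. The
minimum of $\Loss$ on $\M_*$ is then $0$, while its minimum on the line
$\theta^*+\R e\subseteq\M$ is $-\nu^2\Psi^2/(4\mu)$. As \eqref{eq:gap} fails,
\[
  D\le a\Bigl(\Psi^2-\Psi_*^2-\frac{\kappa^2\Psi^2}{16\mu}\Bigr)\le0.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:oracle}}
\begin{proof}
Let $\theta^\circ=\hat\theta(\M_*)$, let $g\perp\M_*$ be the given subgradient,
and put $N=\M\cap\M_*^\perp$, so that $\M=\M_*\oplus N$. For $\Delta\in\M$,
\[
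  \langle g,\Delta\rangle=\langle g,\Delta_N\rangle
  \ge-\tfrac\kappa2\sqrt a\,\Psi(N)\|\Delta\|,\qquad
  \tau^2\Phi^2(\Delta)\le\tfrac\kappa8\|\Delta\|^2.
\]
If also $\|\Delta\|\le\eta$, then RSC at $\theta^\circ$ gives
\[
  \Loss(\theta^\circ+\Delta)-\Loss(\theta^\circ)
  \ge\tfrac78\kappa\|\Delta\|^2-\tfrac\kappa2\sqrt a\,\Psi(N)\|\Delta\|
  \ge-\tfrac{\kappa}{14}\,a\,\Psi^2(N).
\]
Since $\Psi(N)\le\psi$, the middle expression is positive at $\|\Delta\|=\eta$
by \eqref{eq:rates}. By convexity, the left side is then positive for all
$\Delta\in\M$ with $\|\Delta\|>\eta$. Hence
$D\ge a\bigl(\Psi^2-\Psi_*^2-\frac\kappa{14}\Psi^2(N)\bigr)$, which is positive
by \eqref{eq:gaporacle}.
\end{proof}

\subsection{Proof of Corollary \ref{cor:rank}}
\begin{proof}
Let $\M$ have rank $k\ne r$. The error $\Delta=\hat\theta(\M)-\Theta^*$ has
rank at most $k+r$, so
$\Phi(\Delta)\le\sqrt{k+r}\,\|\Delta\|\le(\Psi+\Psi_*)\|\Delta\|$.

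If $k<r$, the kernel of $\hat\theta(\M)$ contains a unit vector $v$ in the row
space of $\Theta^*$, and $\|\Delta\|\ge\|\Theta^*v\|\ge\sigma_r$. Thus
\eqref{eq:two} holds, and the calculation following it gives $D>0$.

If $k>r$, use \eqref{eq:min} with $w^2=k+r\le2\psi^2$, for which
$\tau^2w^2\le\kappa/4$. Since $k+r\le(2r+1)(k-r)$,
\[
  D\ge a\Bigl(k-r-\frac{\kappa(k+r)}{12}\Bigr)
  \ge a(k-r)\Bigl(1-\frac{\kappa(2r+1)}{12}\Bigr)>0.\qedhere
\]
\end{proof}

\end{document}
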